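\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hpp}{Hutch$^{++}$}
\title{The Sharp Privacy Cost of Randomized Clipping with \hpp}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

Randomized clipping saves memory in differentially private training by estimating per-sample gradient norms from sketches with $k$ columns. \citet{ullah2026} bounded the privacy of this method for the \hpp{} estimator and asked for a full characterization. Their bound exceeds the privacy profile of exact clipping by $\Theta(k^{-1/2})$. \citet{zhang2026} recently gave a smaller bound, and no matching lower bound was known. We show that the true excess is an explicit constant times $k^{-2}$, up to $O(k^{-3})$, at every noise level. We obtain the constant both when records share their sketches and when they draw their own. Under a condition on the noise ($\sigma\ge0.57$ at $k=32$), we give an explicit $f$-DP guarantee that improves on both earlier ones at every threshold. With shared sketches it attains the optimal constant over an entire subsampled training run, while Zhang's bound loses a factor of at least four. Finally, we show that the worst-case $\delta(\eps)$ decays exactly as $\eps^{-2k}$, where the earlier bounds give $\eps^{-k/2}$.

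\section{Introduction}

DP-SGD \citep{abadi2016} clips each record's gradient and adds Gaussian noise to the sum. Clipping needs the norm of each gradient, which is costly to compute for wide layers and long sequences. DP-SGD-RC \citep{ullah2026} replaces the norm with a stochastic trace estimate. A record whose norm is underestimated moves the sum by more than the clipping radius, so the noise has to be increased.

The more accurate of its two estimators is \hpp{} \citep{meyer2021}. It computes the trace exactly on a random $k$-dimensional \emph{head} subspace and probes only the residual. The main theorem of \citet{ullah2026} takes a worst case over the head, and so gives \hpp{} no advantage over a plain sketch. \citet{zhang2026} recovers part of the advantage by bounding the largest eigenvalue of the residual. This paper determines how large the advantage is.

\subsection{Contributions}

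Write $V_\nu=\chi^2_\nu/\nu$ for real $\nu>0$, and $V_\infty=1$. The plain sketch is accounted for with $V_k$. Informally, we show that \hpp{} should be accounted for with $V_{4k^2}$, and that the factor $4$ cannot be raised.

\paragraph{A stronger $f$-DP guarantee.} Theorem~\ref{thm:main} replaces the earlier comparison variables with an explicit chi-squared mixture of variance $(1+o(1))/(2k^2)$. It does not depend on the number or the widths of the layers. A second, coarser variable is valid at every noise level.

\paragraph{The exact privacy cost.} Theorem~\ref{thm:sharp} gives matching upper and lower bounds on the privacy profile of one step, as $k\to\infty$ and as $\eps\to\infty$. For large $k$ the extremal gradient has $2k$ equal singular values.

\paragraph{Optimal accounting.} Theorem~\ref{thm:run} shows that Theorem~\ref{thm:main} remains sharp after subsampling and composition when sketches are shared.

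\begin{table}[h]
\centering
\caption{One step of \hpp{} clipping with shared sketches, for fixed $\eps$ and $\sigma^2\ge4/15$. The constant $A>0$ is the coefficient of $k^{-2}$ in \eqref{eq:sharp}. Zhang's variance uses that paper's choice $r=8$.}
\label{tab}
\begin{tabular}{llll}
\toprule
& Comparison variable & Excess in $\delta(\eps)$ & Variance at $k=32$\\
\midrule
\citet{ullah2026} & $\min(V_k,1)$ & $\Theta(k^{-1/2})$ & (mean below $1$)\\
\citet{zhang2026} & mixture of $V_k$, $V_{rk}$ & $\ge(4-o(1))A/k^2$ & $\approx1/112$\\
Theorem~\ref{thm:main} & $V_{k\rho_k}$ & $(1+o(1))A/k^2$ & $\le1/1152$\\
Lower bound & $\frac12+\frac12V_{k^2}$ & $(1+o(1))A/k^2$ & $1/2048$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\citet{bu2021} introduced clipping with sketched norms. They analyzed it by revealing the random scale to the adversary, and \citet{ullah2026} extended this analysis to matrix sketches. We start from the same reduction. When the scale stays hidden, one step is a mixture-of-Gaussians mechanism in the sense of \citet{choquette2024}.

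\paragraph{Comparison with \citet{zhang2026}.} This is the closest work. Assume $k>4$ and $1/(12\sigma^2)\le1-4/k$. Zhang proves that rank one is the worst spectrum for the plain sketch with revealed scale. For \hpp{} and any integer $r\ge1$, Theorem 4.3 of that paper gives the comparison variable that equals $V_k$ with probability
\[
G_k(r)=\exp\bigl(-(\E\chi_k-\sqrt r)_+^2/2\bigr)
\]
and $V_{rk}$ otherwise. We take from Zhang the plan of conditioning on the head and comparing with a chi-squared mixture. Both steps are new here. We compare through the Frobenius norm of the residual in place of its operator norm, and we bound that norm with the sharp constant. Our noise condition for the mixture is more restrictive than Zhang's. Theorem~\ref{thm:main}(1) and Theorem~\ref{thm:sharp} need no such condition. We do not change the known bounds for the plain sketch.

\paragraph{Trace estimation and Gamma sums.} The variance analysis of \citet{meyer2021} combines \citet{halko2011} with \citet{gilbert2007}. For a matrix of unit trace it bounds the mean squared residual by about $1/k$, whereas we need $1/(4k)$, and higher moments as well. \citet{epperly2026} give sharp bounds relative to the best low-rank approximation. \citet{derezinski2020} obtain precise expressions for the residual from rank-one updates, a standard device that we also use. Replacing a Gamma sum by a chi-squared law of equal variance is the approximation of \citet{satterthwaite1946}, which we turn into an inequality for privacy profiles. Interpolation between Gamma sums is used by \citet{roosta2015}. The convolution equation in Lemma~\ref{lem:shape} is a classical tool for locating modes \citep{sato1978}.

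\section{Preliminaries}

Neighbouring datasets differ by adding or removing one record. For $\gamma>0$, let $H_\gamma(P\|Q)=\int(dP-\gamma\,dQ)_+$. The \emph{privacy profile} $\delta(\eps)$ of a mechanism is the supremum of $H_{e^\eps}$ between its output laws over ordered neighbouring pairs. We write $T(P\|Q)$ for the tradeoff function, and use two standard facts \citep{dong2022,zhu2022}.
\begin{enumerate}
\item $T(P\|Q)\ge T(P'\|Q')$ if and only if $H_\gamma(P\|Q)\le H_\gamma(P'\|Q')$ for all $\gamma>0$. We then say that $(P',Q')$ \emph{dominates} $(P,Q)$.
\item If $(P',Q')$ dominates each of $N$ adaptive steps at every history, then $(P'^{\otimes N},Q'^{\otimes N})$ dominates the transcript.
\end{enumerate}

Let $\Phi$ and $\phi$ be the standard normal CDF and density. Put $\mu=1/\sigma$, where $\sigma$ is the noise multiplier. For $b\in\mathbb R$, $y>0$ and $m=\mu/\sqrt y$, define
\[
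h_b(y)=H_{e^b}\bigl(\cN(m,1)\,\|\,\cN(0,1)\bigr)=\Phi(m/2-b/m)-e^b\,\Phi(-m/2-b/m)
\]
\citep{balle2018}. Exact clipping has profile $h_\eps(1)$. Differentiation gives
\begin{equation}\label{eq:hprime}
-h_b'(y)=\frac{\mu e^{b/2}}{2\sqrt{2\pi}}\,e^{-ay}g(y),\qquad g(y)=y^{-3/2}e^{-\beta/y},\quad a=\frac{b^2\sigma^2}{2},\quad\beta=\frac1{8\sigma^2}.
\end{equation}
So $h_b$ is decreasing, and for fixed $b$ all its derivatives are bounded on $(0,\infty)$.

For a positive random variable $Y$, set
\[
f_Y=T\Bigl(\bigl(Y,\cN(0,1)\bigr)\,\Big\|\,\bigl(Y,\cN(\mu/\sqrt Y,1)\bigr)\Bigr).
\]
Both divergences of this pair at $e^b$ equal $\E h_b(Y)$.

\section{The Method}

Let a record have gradient $M$, with one block $M_l$ per layer. For a sketched layer, put $O=M_l^\top M_l$ and draw independent standard Gaussian matrices $S$ and $P$ with $k$ columns each. Let $\Pi$ project onto the range of $OS$, and let $R=(I-\Pi)O(I-\Pi)$. The \hpp{} estimate of $\|M_l\|_F^2$ is
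\[
\tr(\Pi O)+\tfrac1k\tr(P^\top RP).
\]
Sketches are drawn afresh for every layer and step. The remaining layers are computed exactly. Write the sum of the layer estimates as $Y\|M\|_F^2$. The record contributes $M\min\{1,C/(\sqrt Y\|M\|_F)\}$, and the step releases the sum of the contributions plus $\cN(0,\sigma^2C^2I)$.

The records of a batch may use \emph{independent} sketches, as in the pseudocode of \citet{ullah2026}. They may also use \emph{shared} sketches, which saves memory. We treat both cases.

Condition on the matrices $S$ of all layers and diagonalize the residuals. Then
\begin{equation}\label{eq:rep}
Y=H+\sum_iw_iX_i,\qquad H,w_i\ge0,\qquad H+\sum_iw_i=1,\qquad \Lambda:=\sum_iw_i^2\le1.
\end{equation}
Here the $X_i$ are independent copies of $V_k$, and the $w_i$ are the residual eigenvalues divided by $\|M\|_F^2$. The conditional mean of $Y$ is $1$ and its conditional variance is $2\Lambda/k$.

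\section{Privacy Analysis and Accounting}

\subsection{Privacy Analysis}

For $k\ge5$, let $\rho_k\ge1$ be the random variable with CDF
\begin{equation}\label{eq:rho}
\Pp(\rho_k\le r)=\min\Bigl\{1,\ \min_{j\in\mathbb N,\ 2\le j<k/2}\Bigl(\frac{r}{4(k-2j)}\Bigr)^j\Bigr\},\qquad r\ge1.
\end{equation}
It is an envelope for the effective rank $1/\Lambda$, and it concentrates near $4k$.

\begin{theorem}\label{thm:main}
Consider one step of DP-SGD-RC with \hpp{} and $k\ge5$, for any architecture and with shared or independent sketches.
\begin{enumerate}
\item For every $\sigma>0$, the step is $f_{Y^\dagger}$-DP, where
\[
\Pp(Y^\dagger\le x)=\E\,(xe^{1-x})^{k\rho_k/2},\qquad 0\le x\le1.
\]
This variable satisfies $\E(1-Y^\dagger)=O(1/k)$.
\item Suppose that
\begin{equation}\label{eq:regime}
\frac1{5\sigma^2}\le\min\Bigl\{\frac34,\ 1-\frac{12}k\Bigr\}.
\end{equation}
Then the step is $f_{Y^\star}$-DP, where $Y^\star$ has law $V_{k\rho_k}$ given $\rho_k$. We have $\E Y^\star=1$ and, for every integer $2\le j<k/2$,
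\[
\frac1{2k(k-4)}\le\Var Y^\star\le\frac{j}{2(j-1)\,k(k-2j)}.
\]
Moreover, for all real $b$ and all $r\ge1$,
\begin{equation}\label{eq:beats}
\E h_b(Y^\star)\le G_k(r)\,\E h_b(V_k)+(1-G_k(r))\,\E h_b(V_{rk})\le\E h_b(\min(V_k,1)).
\end{equation}
\end{enumerate}
\end{theorem}

The middle term of \eqref{eq:beats} is the bound of \citet{zhang2026}, and the last is that of \citet{ullah2026}. Taking $j=\lceil\sqrt k\rceil$ gives $\Var Y^\star=(1+O(k^{-1/2}))/(2k^2)$. At $k=32$, condition \eqref{eq:regime} reads $\sigma^2\ge0.32$.

\paragraph{Proof Sketch.} Revealing the sketches reduces the problem to bounding $\E h_b(Y)$. Given the head, Proposition~\ref{prop:compare} replaces $Y$ with $V_{k/\Lambda}$. Proposition~\ref{prop:moments} and Markov's inequality then replace $1/\Lambda$ with $\rho_k$. The full proof is in Appendix~\ref{app:main}.

\begin{proposition}[Residual moments]\label{prop:moments}
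For every gradient and every integer $2\le j<k/2$,
\[
(\E\Lambda^j)^{1/j}\le\frac1{4(k-2j)}.
\]
\end{proposition}

The constant is sharp. A single layer with $O\propto I_{2k}$ has $\Lambda=1/(4k)$, and its ratio $Y$ is
\begin{equation}\label{eq:flat}
Y^\flat=\tfrac12+\tfrac12V_{k^2},\qquad\Var Y^\flat=\frac1{2k^2}.
\end{equation}

Let $\cG$ be the class of variables that are a nonnegative constant plus a finite sum of independent Gamma variables with scales at most $2/k$. Given the head, \eqref{eq:rep} belongs to $\cG$.

\begin{proposition}[Variance comparison]\label{prop:compare}
Assume \eqref{eq:regime} and let $\nu\ge k$. If $X\in\cG$ has mean $1$ and variance at most $2/\nu$, then $\E h_b(X)\le\E h_b(V_\nu)$ for every real $b$.
\end{proposition}

\paragraph{Proof Sketch.} For Proposition~\ref{prop:moments}, we remove one row of $S$ and bound the residual by the distance from one sketched column to the span of the others. The $j$th moment of that distance is the expected volume of a $j$-dimensional ellipsoid. This leads to a recursion with fixed point $1/(4k)$. For Proposition~\ref{prop:compare}, an interpolation reduces the claim to the signs of $\E h_b''$ and $\E h_b'''$ on $\cG$. The signs fail pointwise near zero, but the densities in $\cG$ are convex and grow quickly there, which restores them on average. See Appendices~\ref{app:moments} and~\ref{app:compare}.

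\paragraph{Matching lower bounds.} Let $\delta_k^{\rm sh}$ and $\delta_k^{\rm ind}$ be the profiles of one step with shared and with independent sketches, maximized over architectures, losses and datasets.

\begin{theorem}\label{thm:sharp}
Fix any $\sigma>0$, and let $\bullet\in\{{\rm sh},{\rm ind}\}$.
\begin{enumerate}
\item For fixed $\eps\ge0$, as $k\to\infty$,
\begin{equation}\label{eq:sharp}
\delta_k^\bullet(\eps)=h_\eps(1)+\frac{\phi\bigl(\eps\sigma-\frac1{2\sigma}\bigr)}{16\,\sigma}\cdot\frac{(\kappa_\bullet)_+}{k^2}+O(k^{-3}),
\end{equation}
where
\[
\kappa_{\rm sh}=3+\eps^2\sigma^2-\frac1{4\sigma^2},\qquad\kappa_{\rm ind}=3+\eps-\frac1{2\sigma^2}.
\]
\item For fixed $k\ge1$, as $\eps\to\infty$, $\delta_k^\bullet(\eps)=\Theta(\eps^{-2k})$.
\end{enumerate}
\end{theorem}

Up to the error term, \eqref{eq:sharp} is the profile of exact clipping with noise multiplier $\sigma/(1+(\kappa_\bullet)_+/(16k^2))$. The gap $\kappa_{\rm sh}-\kappa_{\rm ind}=(\eps\sigma-1/(2\sigma))^2$ measures what is lost by sharing sketches. With shared sketches, the other records can reveal the random scale of the target record.

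\subsection{Privacy Accounting}

Suppose each of $N$ steps uses Poisson sampling at rate $q\in(0,1]$. For a comparison variable $Y$, define
\[
P_Y=\bigl(Y,\ (1-q)\cN(0,1)+q\,\cN(\mu/\sqrt Y,1)\bigr),\qquad Q_Y=\bigl(Y,\cN(0,1)\bigr),
\]
\[
\Delta(Y)=\max\bigl\{H_{e^\eps}(P_Y^{\otimes N}\|Q_Y^{\otimes N}),\ H_{e^\eps}(Q_Y^{\otimes N}\|P_Y^{\otimes N})\bigr\}.
\]
A numerical accountant \citep{gopi2021} evaluates $\Delta(Y)$ from the CDF of $Y$, so existing accountants for randomized clipping need only a new input law. Exact clipping has value $\Delta(1)$. Let $\Delta_k^{\rm sh}$ be the true worst-case $\delta(\eps)$ of the $N$-step transcript with shared sketches.

\begin{theorem}\label{thm:run}
Under \eqref{eq:regime}, the transcript is $(\eps,\Delta(Y^\star))$-DP with either kind of sketch, and
\[
\Delta(Y^\flat)\le\Delta_k^{\rm sh}\le\Delta(Y^\star).
\]
Fix $N$, $q$, $\eps\ge0$ and $\sigma^2\ge4/15$. There is $K>0$ such that, as $k\to\infty$, all three quantities equal $\Delta(1)+(K+o(1))/k^2$. For every choice of $r=r(k)$, Zhang's mixture gives at least $\Delta(1)+(4K-o(1))/k^2$.
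\end{theorem}

\paragraph{The case $k=32$.} Taking $j=4$ gives $\Var Y^\star\le1/1152$, about a tenth of the variance of Zhang's mixture with $r=8$. That mixture allows effective rank below $8$ with probability $0.0207$. Formula \eqref{eq:rho} with $j=10$ allows it with probability at most $6^{-10}<2\cdot10^{-8}$.

In Zhang's Table 1, the noise multiplier exceeds that of exact clipping by $0.88\%$ for $V_{128}$ and by $0.51\%$ for the mixture. Both figures are about $0.56$ times the variance. This suggests about $0.05\%$ for $Y^\star$ and $0.03\%$ for the lower bound $Y^\flat$. These last two figures are extrapolations, as we have not run a numerical accountant.

\section{Conclusion}

We have determined the privacy cost of \hpp{} clipping through order $k^{-2}$, given an accountant that attains it for shared sketches, and found the exact tail exponent. Three questions remain.
\begin{enumerate}
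\item \textbf{Smaller noise.} What is the exact range of $\sigma$ in which Proposition~\ref{prop:compare} holds?
\item \textbf{Finite $k$.} The exact profile at finite $k$ is still unknown. In particular, $Y^\star$ does not capture the exponent $2k$, because $\rho_k$ has a tiny atom at $1$.
\item \textbf{Independent sketches.} Theorem~\ref{thm:run} is valid for them, but Theorem~\ref{thm:sharp} suggests that a smaller constant is possible over a whole run.
\end{enumerate}

\appendix
\section{Theory}

\subsection{A useful result from prior work}

The following reduction is due to \citet{bu2021}; see also Lemma 2.1 of \citet{zhang2026}.

\begin{lemma}\label{lem:tag}
Let $Y$ be the ratio of the differing record. With either kind of sketch, both divergences at $e^b$ between the outputs of one step are at most $\E h_b(Y)$.
\end{lemma}
\begin{proof}
Condition on all sketches. The two outputs are then Gaussians with covariance $\sigma^2C^2I$, whose means are at distance at most $C/\sqrt Y$. Their divergences are at most $h_b(Y)$. Average, using the joint convexity of $H_\gamma$. A zero gradient gives identical outputs.
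\end{proof}

\subsection{Proof of Proposition~\ref{prop:moments}}\label{app:moments}

Let $O$ be positive semidefinite with $\tr O\le1$, and let $g_1,g_2,\dots$ be independent standard Gaussian vectors. Let $\Pi_k$ project onto the span of $Og_1,\dots,Og_k$. Define
\[
D_k(O)=\|(I-\Pi_k)O\|_F^2\le1,\qquad d_k(O)=\|(I-\Pi_{k-1})Og_k\|.
\]
Write $\|\cdot\|_j$ for the $L^j$ norm of a random variable. Put $c(k,j)=\sup_O\|D_k(O)\|_j$, where the supremum includes all dimensions.

\begin{lemma}[Removing a row]\label{lem:row}
For $2\le j<k$, we have $c(k,j)\le\frac12(k-j)^{-1/2}\sup_O\|d_k(O)\|_j$.
\end{lemma}
\begin{proof}
By rotational invariance, take $O=\operatorname{diag}(\lambda_i)$. Let $S=[g_1,\dots,g_k]$ have rows $s_i^\top$, and let $O^{(i)}$ be $O$ with $\lambda_i$ set to zero. Put
\[
b_i=\min\{\|O^{(i)}Sx\|^2:\ s_i^\top x=1\}.
\]
For $\lambda_i>0$, the squared distance from $\lambda_ie_i$ to the range of $OS$ is
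\[
\min_{u\in\mathbb R}\bigl\{\lambda_i^2(1-u)^2+u^2b_i\bigr\}=\frac{\lambda_i^2b_i}{\lambda_i^2+b_i}\le\frac{\lambda_i\sqrt{b_i}}2.
\]
Summing over $i$ gives $D_k\le\frac12\sum_i\lambda_i\sqrt{b_i}$.

The matrix $O^{(i)}S$ is independent of $s_i$, and its law is invariant under right rotations. Rotate $s_i$ to the last axis. Then $\sqrt{b_i}$ has the law of $d_k(O^{(i)})/\chi_k$, with independent numerator and denominator. Jensen's inequality for a Gamma variable gives $\Gamma(x+a)\ge x^a\Gamma(x)$ for $a\ge1$. Hence
\[
\E\chi_k^{-j}=2^{-j/2}\,\frac{\Gamma((k-j)/2)}{\Gamma(k/2)}\le(k-j)^{-j/2}.
\]
Minkowski's inequality and $\sum_i\lambda_i\le1$ finish the proof.
\end{proof}

\begin{lemma}[Volume bound]\label{lem:vol}
For integers $1\le j\le k$, we have $\E d_k^j\le\E D_{k-j}^{j/2}$.
\end{lemma}
\begin{proof}
Condition on $g_1,\dots,g_{k-j}$. Put $B=(I-\Pi_{k-j})O$ and $G=[g_{k-j+1},\dots,g_k]$. Then $d_k$ is the distance from the last column of $BG$ to the span of its other columns. If $B$ has rank below $j$, this distance is zero almost surely.

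Otherwise $W=G^\top B^\top BG$ is almost surely invertible, and $d_k^2=1/(e_j^\top W^{-1}e_j)$. The law of $W$ is invariant under orthogonal conjugation, so we may replace $e_j$ with an independent uniform unit vector $v$. By polar integration, the average of $(v^\top W^{-1}v)^{-j/2}$ over $v$ is the volume of $\{x:x^\top W^{-1}x\le1\}$ divided by that of the unit ball. This ratio is $\sqrt{\det W}$.

Let $\tau_i$ be the eigenvalues of $B^\top B$. A $j\times j$ standard Gaussian matrix has mean squared determinant $j!$, so the Cauchy--Binet formula gives
\[
\E\det W=j!\sum_{i_1<\dots<i_j}\tau_{i_1}\cdots\tau_{i_j}\le\Bigl(\sum_i\tau_i\Bigr)^j=D_{k-j}^{\,j}.
\]
Now use $\E\sqrt{\det W}\le\sqrt{\E\det W}$ and remove the conditioning.
\end{proof}

We show by induction on $j$ that $c(k,j)\le1/(4(k-2j))$ whenever $k>2j$.

For $j=2$, we have $\E d_k^2=\E D_{k-1}\le c(k-1,2)$. Lemma~\ref{lem:row} therefore gives
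\[
c(k,2)^2\le\frac{c(k-1,2)}{4(k-2)},\qquad k\ge3.
\]
Starting from $c(2,2)\le1$, we get $c(3,2)\le\frac12$, $c(4,2)\le\frac14$ and $c(5,2)\le\frac14$. For $k\ge6$, the claim passes from $k-1$ to $k$ because $(k-2)(k-5)\ge(k-4)^2$.

For $j\ge3$, put $n=k-2j\ge1$. The two lemmas give
\[
c(k,j)^2\le\frac{c(k-j,\lceil j/2\rceil)}{4(n+j)}.
\]
If $n=1$, the right side is at most $1/16$, as required. If $n\ge2$, the induction hypothesis bounds it by $1/(16(n+j)(n-1))\le1/(16n^2)$.

Finally, let $\omega_l=\|M_l\|_F^2/\|M\|_F^2$, and let $O_l$ be $M_l^\top M_l$ normalized to unit trace. Since $\|R\|_F\le\|(I-\Pi)O\|_F$, we have $\Lambda\le\sum_l\omega_l^2D_k(O_l)$, where the sum is over sketched layers with $\omega_l>0$. Minkowski's inequality and $\sum_l\omega_l^2\le1$ prove the proposition. \qed

\subsection{Proof of Proposition~\ref{prop:compare}}\label{app:compare}

Put $\theta=2/k$ and $y_1=1/(5\sigma^2)=8\beta/5$. Condition \eqref{eq:regime} says that $y_1\le3/4$ and $\theta\le(1-y_1)/6$.

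\begin{lemma}[Shape of the density]\label{lem:shape}
Let $f$ be the density of a finite sum of independent Gamma variables with shapes $\alpha_i$, scales $\theta_i\le\theta$ and total mean $m\ge1$. On $(0,y_1]$,
\[
f''>0\qquad\text{and}\qquad\theta yf'\ge(1-y-\theta)f.
\]
\end{lemma}
\begin{proof}
The total shape is $\alpha=\sum_i\alpha_i\ge m/\theta\ge6$. By the Gamma--Dirichlet decomposition, $f$ is a mixture of Gamma densities of shape $\alpha$ with scales in $[\min_i\theta_i,\max_i\theta_i]$. So $f$ is $C^2$, $f(0)=f'(0)=0$, and $f''>0$ on some interval $(0,\eta)$.

Let $n(x)=\sum_i\alpha_ie^{-x/\theta_i}$ and $\bar n(x)=\int_x^\infty n$. Then $\bar n(0)=m$ and $\bar n\le\theta n$. Taking Laplace transforms verifies the first identity below, and differentiation gives the other two:
\[
yf=f*n,\qquad yf'+f=f'*n,\qquad yf''+2f'=f''*n.
\]
Integration by parts gives $u*n=mu-u'*\bar n$ for $u=f$ and $u=f'$.

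Suppose $f''>0$ on $(0,y)$, where $y\le y_1$. Then $f'>0$ on $(0,y]$, and at $y$ we have
\[
yf=mf-f'*\bar n\ge f-\theta(yf'+f),\qquad yf'+f=mf'-f''*\bar n\ge f'-\theta(yf''+2f').
\]
The first inequality is the second claim of the lemma. Substituting it into the second inequality gives
\[
\theta yf''\ge\Bigl(1-y-2\theta-\frac{\theta y}{1-y-\theta}\Bigr)f'\ge\Bigl(\frac23(1-y)-\frac y5\Bigr)f'>0,
\]
where we used $\theta\le(1-y)/6$ and $y\le3/4$. So $f''$ has no first zero in $(0,y_1]$, and both claims hold throughout.
\end{proof}

\begin{lemma}[Averaged curvature]\label{lem:curv}
If $X\in\cG$ and $\E X\ge1$, then $\E h_b'''(X)\le0\le\E h_b''(X)$ for every real $b$.
\end{lemma}
\begin{proof}
We first treat $h_b'''$. A constant is a weak limit of Gamma variables with the same mean and vanishing scale, and $h_b'''$ is bounded and continuous. So we may assume that $X$ has a density $f$ as in Lemma~\ref{lem:shape}.

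By \eqref{eq:hprime} and two integrations by parts, it suffices to show $\int_0^\infty e^{-ay}gf''\,dy\ge0$. For $a>0$ we have $e^{-ay}=a^2\int_0^\infty(x-y)_+e^{-ax}dx$, and the case $a=0$ follows by continuity. So it suffices to show that
\[
I(x):=\int_0^x(x-y)\,g(y)f''(y)\,dy\ge0\qquad\text{for all }x>0.
\]
For $x\le y_1$, this follows from Lemma~\ref{lem:shape}.

Now let $x>y_1$. Integration by parts gives
\[
I(x)=g(x)f(x)+\int_0^x\bigl[(x-y)g''-2g'\bigr]f\,dy.
\]
In the variable $z=y/\beta$,
\[
g''=\beta^{-7/2}z^{-11/2}e^{-1/z}p_1(z),\qquad(y_1-y)g''-2g'=\beta^{-5/2}z^{-11/2}e^{-1/z}p_2(z),
\]
where
\[
p_1(z)=\tfrac{15}4z^2-5z+1,\qquad p_2(z)=-\tfrac34z^3+9z^2-9z+\tfrac85.
\]
For $y\ge y_1$, that is $z\ge8/5$, we have $g''\ge0$ and $g'\le0$. Therefore
\[
I(x)\ge(x-y_1)\int_0^{y_1}g''f\,dy+\int_0^{y_1}\bigl[(y_1-y)g''-2g'\bigr]f\,dy.
\]
Up to positive factors, these two integrals are $\int_0^{8/5}p_iw\,dz$ for $i=1,2$, with $w(z)=z^{-11/2}e^{-1/z}f(\beta z)$.

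The weight $w$ vanishes at $0$. It is increasing on $(0,8/5]$, because Lemma~\ref{lem:shape} gives
\[
\frac{zw'}w\ge\frac{1-y_1}\theta-1-\frac{11}2+\frac58\ge\frac18.
\]
The tail integrals of both polynomials are nonnegative for $0\le z\le8/5$:
\[
\int_z^{8/5}p_1=\Bigl(\frac85-z\Bigr)\Bigl(\frac54z^2-\frac12z+\frac15\Bigr),\qquad
\int_z^{8/5}p_2=\Bigl(\frac85-z\Bigr)\Bigl(-\frac3{16}z^3+\frac{27}{10}z^2-\frac9{50}z+\frac{164}{125}\Bigr).
\]
Indeed, the quadratic factor has negative discriminant, and the cubic factor is at least $2.4z^2-0.18z+1.312>0$. Hence $\int_0^{8/5}p_iw\,dz=\int_0^{8/5}\bigl(\int_z^{8/5}p_i\bigr)\,dw(z)\ge0$. This proves $\E h_b'''(X)\le0$.

The same conclusion applies to $X+x$ for every $x\ge0$. So $x\mapsto\E h_b''(X+x)$ is nonincreasing. It tends to zero at infinity, and is therefore nonnegative.
\end{proof}

To prove the proposition, write $X=H+\sum_i\mathrm{Gamma}(\alpha_i,\theta_i)$, with shape first and scale second. Put $\pi_i=\alpha_i\theta_i$, so that $H+\sum_i\pi_i=1$ and $\Var X=\sum_i\pi_i\theta_i$. For $0\le t\le1$, define the independent sum
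\[
X_t=(1-t)H+\sum_i\mathrm{Gamma}\bigl((1-t)\alpha_i,\theta_i\bigr)+\mathrm{Gamma}(t\nu/2,\,2/\nu).
\]
Each $X_t$ lies in $\cG$ and has mean $1$. In law, $X_0=X$ and $X_1=V_\nu$.

A Gamma subordinator of scale $s$ has generator
\[
h\mapsto\int_0^\infty\bigl(h(\cdot+x)-h(\cdot)\bigr)\frac{e^{-x/s}}x\,dx=s\,\E h'(\cdot+sJ),
\]
where $J$ is the product of independent uniform$[0,1]$ and unit exponential variables. Put $A_t(s)=\E h_b'(X_t+sJ)$, with $J$ independent of $X_t$. Lemma~\ref{lem:curv}, applied conditionally on $J$, shows that $A_t$ is nondecreasing and concave on $[0,\infty)$. By Jensen's inequality,
\[
\frac d{dt}\E h_b(X_t)=A_t(2/\nu)-HA_t(0)-\sum_i\pi_iA_t(\theta_i)\ge A_t(2/\nu)-A_t(\Var X)\ge0.
\]
Integrating over $t$ completes the proof. \qed

\subsection{Proof of Main Theorem~\ref{thm:main}}\label{app:main}

Proposition~\ref{prop:moments}, Markov's inequality and $\Lambda\le1$ give $\Pp(1/\Lambda\le r)\le\Pp(\rho_k\le r)$ for all $r$. So $1/\Lambda$ stochastically dominates $\rho_k$. Also, \eqref{eq:rho} shows that $\rho_k\le4(k-4)$, and that $\rho_k$ stochastically dominates $4(k-2j)U^{1/j}$ for $U$ uniform on $[0,1]$. Hence
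\begin{equation}\label{eq:rhomom}
\frac1{4(k-4)}\le\E\rho_k^{-1}\le\frac j{4(j-1)(k-2j)},\qquad\E\rho_k^{-2}=O(k^{-2}),
\end{equation}
where the last bound uses $j=4$.

\paragraph{Item 1.} Fix $z>0$. The function $\ell(s)=\int_0^z(1+us)^{-1}du$ is convex in $s\ge0$. Given the head, \eqref{eq:rep} and Jensen's inequality give
\[
-\log\E e^{-zY}=H\ell(0)+\sum_iw_i\,\ell(2w_i/k)\ge\ell(2\Lambda/k)=\frac k{2\Lambda}\log\Bigl(1+\frac{2\Lambda z}k\Bigr).
\]
For $0<x<1$, Chernoff's bound with $1+2\Lambda z/k=1/x$ gives the conditional estimate $\Pp(Y\le x)\le(xe^{1-x})^{k/(2\Lambda)}$. If $\Lambda=0$, then $Y=1$ and the probability is zero.

Averaging over the head shows that $Y$ stochastically dominates $Y^\dagger$. Since $h_b$ is decreasing, Lemma~\ref{lem:tag} gives $f_{Y^\dagger}$-DP. Finally, $xe^{1-x}\le e^{-(1-x)^2/2}$ on $[0,1]$, so
\[
\E(1-Y^\dagger)=\int_0^1\Pp(Y^\dagger\le x)\,dx\le\E\sqrt{\pi/(k\rho_k)}=O(1/k).
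\]

\paragraph{Item 2.} Applying Proposition~\ref{prop:compare} to $X=V_{\nu'}$ with $\nu'\ge\nu$ shows that $\nu\mapsto\E h_b(V_\nu)$ is nonincreasing on $[k,\infty]$. Applying it to \eqref{eq:rep}, conditionally on the head, then gives
\[
\E h_b(Y)\le\E h_b(V_{k/\Lambda})\le\E h_b(Y^\star).
\]
Lemma~\ref{lem:tag} gives $f_{Y^\star}$-DP. The variance bounds follow from $\Var Y^\star=(2/k)\E\rho_k^{-1}$ and \eqref{eq:rhomom}.

By the same monotonicity, the first inequality in \eqref{eq:beats} follows once $\Pp(\rho_k\le r)\le G_k(r)$. This is trivial for $r\ge k$, where $G_k(r)=1$. For $r<k$, put $t=1-\sqrt{r/k}$ and $j=\lfloor k/4\rfloor$. Condition \eqref{eq:regime} forces $k\ge13$, so $j\ge k/5$. Since $4(k-2j)\ge2k$,
\[
-\log\Pp(\rho_k\le r)\ge\frac k5\log\frac{2k}r\ge\frac k5(\log2+2t)\ge\frac{kt^2}2\ge-\log G_k(r).
\]
The last step uses $\E\chi_k\le\sqrt k$. The second inequality in \eqref{eq:beats} holds because $\E h_b(V_{rk})\le\E h_b(V_k)$ and $h_b$ is decreasing. \qed

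\subsection{Key Lemmas for Theorems~\ref{thm:sharp} and~\ref{thm:run}}

Given the head, $Y$ has fourth cumulant $48k^{-3}\sum_iw_i^4$. So its conditional fourth central moment is at most $60\Lambda^2/k^2$. Proposition~\ref{prop:moments} with $j=2$ now gives, uniformly over gradients,
\begin{equation}\label{eq:mom}
\E Y=1,\qquad\Var Y\le\frac1{2k(k-4)},\qquad\E|Y-1|^3=O(k^{-3}).
\end{equation}
The third-moment bound also holds for $V_{k^2}$ and, by \eqref{eq:rhomom}, for $Y^\star$.

\begin{lemma}[Expansion]\label{lem:taylor}
Let $u$ be either $h_b$ or $u_t(y)=\Phi(\mu y^{-1/2}-t)$. For every positive variable $Y$ with mean $1$,
\[
\bigl|\E u(Y)-u(1)-\tfrac12u''(1)\Var Y\bigr|\le C_\sigma\E|Y-1|^3,
\]
where $C_\sigma$ does not depend on $b$ or $t$. Moreover,
\[
h_b''(1)=\frac\mu4\,\phi\Bigl(\frac b\mu-\frac\mu2\Bigr)\Bigl(3+\frac{b^2}{\mu^2}-\frac{\mu^2}4\Bigr),\qquad u_t''(1)=\frac\mu4\,\phi(t-\mu)\bigl(3+\mu(t-\mu)\bigr).
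\]
\end{lemma}
\begin{proof}
On $[1/2,\infty)$, the first three derivatives of $u$ are bounded uniformly in $b$ and $t$. For $h_b$ this follows from \eqref{eq:hprime}, since $a$ is quadratic in $b$. On $(0,1/2)$ we have $0\le u\le1$ and $|y-1|\ge1/2$. So the second-order Taylor remainder at $1$ is at most $C_\sigma|y-1|^3$ everywhere. The two formulas follow by differentiation.
\end{proof}

\begin{lemma}[Shared sketches reveal the scale]\label{lem:helpers}
For all $k$, $N$, $q$ and $\sigma$, we have $\Delta_k^{\rm sh}\ge\Delta(Y^\flat)$.
\end{lemma}
\begin{proof}
Use one $2k\times2k$ layer and losses linear in its weights, so that the gradients never change. A context of length $2k$ realizes any such gradient. Give the target record the gradient $M=cI_{2k}$, and give $n$ other records the gradient $M'=c\operatorname{diag}(I_k,-I_k)$.

The matrices $M$ and $M'$ are orthogonal in the Frobenius inner product, and they have the same $O$. At step $t$, all records therefore have the same ratio $Y_t$, and the $Y_t$ are independent copies of $Y^\flat\ge1/2$. Take $c$ large enough that clipping is always active.

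The output coordinate along $M'$, divided by $nqC$, converges in probability to $Y_t^{-1/2}$ as $n\to\infty$, under both datasets. The coordinate along $M$, divided by $\sigma C$, is a standard normal variable, shifted by $\mu Y_t^{-1/2}$ when the target is sampled. A post-processing of the two transcripts thus converges weakly to $(P_{Y^\flat}^{\otimes N},Q_{Y^\flat}^{\otimes N})$. The divergence $H_\gamma$ is a supremum over continuous tests with values in $[0,1]$, so it is weakly lower semicontinuous. The claim follows.
\end{proof}

\begin{lemma}[Small values of $Y$]\label{lem:small}
For fixed $k$, the supremum of $\Pp(Y\le x)$ over all gradients is $\Theta(x^{2k})$ as $x\downarrow0$.
\end{lemma}
\begin{proof}
Constants in this proof depend only on $k$.

\emph{Upper bound.} It suffices to prove $\E e^{-zY}=O(z^{-2k})$ and then take $z=1/x$. The ratio $Y$ is a convex combination of the ratios of the layers, and exact layers have ratio $1$. By convexity, we may therefore assume one sketched layer with $O=\operatorname{diag}(\lambda_i)$, $\tr O=1$ and $\lambda_1$ largest.

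Put $H=\tr(\Pi O)$ and $c=z/k$. We have $e^{-zH/2}\le\det(I+c\Pi O\Pi)^{-k/2}$. Fischer's inequality gives $\det(I+cO)\le\det(I+c\Pi O\Pi)\det(I+cR)$. Hence
\[
\E[e^{-zY}\mid S]=e^{-zH}\det(I+2cR)^{-k/2}\le e^{-zH/2}\det(I+cO)^{-k/2}.
\]
If $\lambda_1\le1/4$, concavity of the logarithm gives $\det(I+cO)\ge(1+c/4)^4$, and we are done.

Otherwise put $\tau=1-\lambda_1$, so that $\det(I+cO)\ge(1+c/4)(1+c\tau)$. On the event $H\le\eta\le1/8$, every column $s$ of $S$ satisfies $s^\top O^3s\le\eta\,s^\top O^2s$. This implies
\[
\frac{s_1^2}{128}\le\lambda_1^2(\lambda_1-\eta)s_1^2\le\sum_{i\ge2}\lambda_i^2(\eta-\lambda_i)s_i^2\le\frac{\eta^2}4\sum_{i\ge2}\lambda_is_i^2.
\]
The density of $s_1$ is at most $1/\sqrt{2\pi}$, so each column satisfies this with probability at most $5\eta\sqrt\tau$. Thus $\Pp(H\le\eta)\le(5\eta\sqrt\tau)^k$, and $\E e^{-zH/2}\le O(\tau^{k/2}z^{-k})+e^{-z/16}$. Multiplying by $[(1+c/4)(1+c\tau)]^{-k/2}$ gives $O(z^{-2k})$.

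\emph{Lower bound.} Take $O=\operatorname{diag}(1-kx,x,\dots,x)$ in dimension $k+1$. The unit normal $v=(v_1,v')$ to the range of $S$ is uniform on the sphere, up to sign. The unit normal $n$ to the range of $OS$ is parallel to $O^{-1}v$.

The event $\|v'\|\le x^{3/2}|v_1|$ has probability $\Omega(x^{3k/2})$, and on it $n_1^2\ge1-x$. The only nonzero residual eigenvalue is then $w=n^\top On\ge1-(k+1)x$, so $Y=1-w+wV_k\le(k+1)x+V_k$. Independently, $V_k\le x$ with probability $\Omega(x^{k/2})$. Hence $\Pp(Y\le(k+2)x)=\Omega(x^{2k})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\paragraph{Item 1, shared sketches.} Lemmas~\ref{lem:tag} and~\ref{lem:taylor} and \eqref{eq:mom} give
\[
\delta_k^{\rm sh}(\eps)\le h_\eps(1)+\frac{(h_\eps''(1))_+}{4k^2}+O(k^{-3}).
\]
If $h_\eps''(1)>0$, then Lemma~\ref{lem:helpers} with $N=q=1$ and \eqref{eq:flat} give the matching lower bound. Otherwise use a gradient of rank one, for which $Y=1$. Substituting the formula for $h_\eps''(1)$ gives \eqref{eq:sharp}.

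\paragraph{Item 1, independent sketches.} The other records add a vector that is independent of the target's contribution. This is post-processing, so the worst dataset has no other records. The target contributes along a fixed direction. The two laws therefore reduce to $\cN(0,1)$ and the mixture $\cN(\mu Z,1)$, where $Z=\min(\|M\|_F/C,\,Y^{-1/2})$.

The likelihood ratio is increasing, so half-lines are optimal tests. Their power increases with $Z$, so the worst case is $\|M\|_F\to\infty$. In that limit the two divergences are
\[
\sup_t\bigl\{\E u_t(Y)-e^\eps\Phi(-t)\bigr\}\qquad\text{and}\qquad\sup_t\bigl\{\Phi(t)-e^\eps(1-\E u_t(Y))\bigr\}.
\]
At $Y=1$, each objective has a unique, nondegenerate maximum $h_\eps(1)>0$ and nonpositive limits as $t\to\pm\infty$. The maximizers are $t=\mu/2+\eps/\mu$ and $t=\mu/2-\eps/\mu$, respectively.

Lemma~\ref{lem:taylor} perturbs each objective by $\Var Y$ times a bounded Lipschitz function of $t$, up to a uniform error $O(k^{-3})$. Moving away from the unperturbed maximizer can thus gain only $O((\Var Y)^2+k^{-3})$. Since $e^\eps\phi(\eps/\mu+\mu/2)=\phi(\eps/\mu-\mu/2)$, the two divergences equal
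\[
h_\eps(1)+\frac\mu8\,\phi\Bigl(\frac\eps\mu-\frac\mu2\Bigr)\Bigl(3\pm\eps-\frac{\mu^2}2\Bigr)\Var Y+O(k^{-3}),
\]
with the plus sign for the first. By \eqref{eq:mom}, $\Var Y$ lies between $0$ and $1/(2k^2)+O(k^{-3})$. Rank one attains $0$ and $Y^\flat$ attains $1/(2k^2)$. This proves \eqref{eq:sharp}.

\paragraph{Item 2.} If $y>\mu^2/\eps$, then $m<\sqrt\eps$ and $h_\eps(y)\le\Phi(-\sqrt\eps/2)$. Lemmas~\ref{lem:tag} and~\ref{lem:small} give
\[
\delta_k^\bullet(\eps)\le\sup_M\Pp(Y\le\mu^2/\eps)+\Phi(-\sqrt\eps/2)=O(\eps^{-2k}).
\]
For the lower bound, use a single record, so that the two kinds of sketch coincide, and let $\|M\|_F\to\infty$. The half-line test with $t=2\sqrt\eps$ gives
\[
\delta_k^\bullet(\eps)\ge\tfrac12\sup_M\Pp\bigl(Y\le\mu^2/(4\eps)\bigr)-e^\eps\Phi(-2\sqrt\eps).
\]
The first term is $\Omega(\eps^{-2k})$ by Lemma~\ref{lem:small}, and the second is at most $e^{-\eps}$. \qed

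\subsection{Proof of Theorem~\ref{thm:run}}

Let $P_q=(1-q)P_0+qP_1$ and $u=1-\gamma(1-q)$. Factoring the positive part gives the standard identities
\begin{equation}\label{eq:sub}
H_\gamma(P_q\|P_0)=\begin{cases}qH_{1+(\gamma-1)/q}(P_1\|P_0),&\gamma>1-q,\\1-\gamma,&\text{otherwise},\end{cases}
\qquad
H_\gamma(P_0\|P_q)=\begin{cases}uH_{\gamma q/u}(P_0\|P_1),&u>0,\\0,&\text{otherwise}.\end{cases}
\end{equation}
So domination in both directions survives sampling. Theorem~\ref{thm:main} and adaptive composition give the upper bound $\Delta(Y^\star)$. Lemma~\ref{lem:helpers} gives the lower bound.

For the expansion, let $Y=Y_k$ have mean $1$, variance $v=\Theta(k^{-2})$ and $\E|Y-1|^3=O(k^{-3})$. Fix one of the two directions in $\Delta$, and let $F(\gamma,y)$ be the divergence of one sampled step when $Y=y$. By \eqref{eq:sub}, $F(\gamma,\cdot)$ is either constant or of the form $c\,h_b(\cdot)$ with $0<c\le1$. So the expansion in Lemma~\ref{lem:taylor} holds for $F(\gamma,\cdot)$, uniformly in $\gamma$.

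The function $F_{yy}(\gamma,1)$ is bounded and continuous in $\gamma$, since $h_b''(1)\to0$ as $|b|\to\infty$. Because $\sigma^2>1/12$, it is strictly positive unless $F(\gamma,\cdot)$ is constant.

Let $L$ be the log-likelihood ratio of any $N-1$ of the steps, drawn under the first of the two laws. If the remaining step has $Y=y$, the $N$-step divergence is $\E F(e^{\eps-L},y)$. Now replace $1$ by $Y$ in one step at a time. The $t$th replacement adds
\[
\tfrac v2\,\E F_{yy}(e^{\eps-L_t},1)+O(k^{-3}),
\]
where $L_t$ is the log-likelihood ratio of the other steps at that stage. As $k\to\infty$, we have $Y\to1$ in probability. So $L_t$ converges in law to $L_0$, the log-likelihood ratio of $N-1$ steps of exact clipping. The total increase is therefore
\[
2K'v+o(k^{-2}),\qquad K'=\tfrac N4\,\E F_{yy}(e^{\eps-L_0},1).
\]

In the first direction, the exact-clipping divergence is positive. Also $K'>0$, because $\Pp(L_0\le0)>0$ and $e^\eps>1-q$. In the second direction, $K'=0$ forces $F(e^{\eps-L_0},\cdot)\equiv0$ almost surely, so that direction cannot attain $\Delta(1)$. Let $K>0$ be the largest $K'$ among the directions that attain $\Delta(1)$. Then
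\[
\Delta(Y)=\Delta(1)+2Kv+o(k^{-2}).
\]
Both $Y^\flat$ and $Y^\star$ have $v=(1+o(1))/(2k^2)$, which gives the common expansion.

Finally, Zhang's mixture equals $V_k$ when $r\ge k$, and otherwise mixes $V_k$ with $V_{rk}$, where $rk<k^2$. By monotonicity in $\nu$, its values $\E h_b$ are at least those of $V_{k^2}$ for all $b$. By \eqref{eq:sub} and composition, its accountant value is at least $\Delta(V_{k^2})=\Delta(1)+(4K+o(1))/k^2$. \qed

\end{document}
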